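# Monte Carlo Estimation of Economic Capital with a Solvency Guarantee

Claude

*Autonomous unpublished manuscript*

Economic capital (EC), the $p$-quantile of a loss minus its mean, is meant to cover the unexpected loss with probability $p$. We ask whether it still does so when computed by simulation, and how many runs a guarantee requires. Suppose the loss is nonnegative and the importance-sampling likelihood ratio is bounded by a known nonincreasing function of the loss. We construct an estimator that fails with probability at most $1-p$ at every sample size, the probability being over both the simulation and the future loss. If the loss has finite variance and a positive Lipschitz density near the quantile, the estimator obeys the same central limit theorem as measure-specific importance sampling. For a sum of $m$ i.i.d. nonnegative, continuous, light-tailed variables with $p=1-e^{-\beta m}$, we find a sharp threshold for the number of runs: the twisting parameter times the mean loss. A constant factor above it, our estimator has error bounded in probability and failure probability asymptotic to $1-p$. A constant factor below it, every algorithm whose guarantee covers all losses between zero and the sum must hold extra capital of order $m$. We compute the least such amount to leading order and attain it.

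*Key words:* economic capital, importance sampling, failure probability, sample complexity.

## 1. Introduction

A bank with a credit portfolio meets its expected loss from provisions and keeps capital for the rest. If the loss $Y$ has mean $\mu$ and $p$-quantile $\xi$, with $p$ near 1, that capital is the *economic capital* (EC) $\eta=\xi-\mu$. The definition encodes a promise: the unexpected loss $Y-\mu$ exceeds $\eta$ with probability at most $\alpha=1-p$.

In practice $\eta$ is simulated. Li et al. (2024) analyze five estimators: *simple random sampling* (SRS), *importance sampling* (IS), *IS with a defensive mixture* (ISDM; Hesterberg 1995), *measure-specific IS* (MSIS; Goyal et al. 1992), and a *double estimator* (DE). They compare asymptotic variances when $Y$ is a sum of $m$ independent and identically distributed (i.i.d.) terms and $\alpha=e^{-\beta m}$, a regime due to Glynn (1996). The comparison favors MSIS, which estimates $\xi$ by IS and $\mu$ by an independent SRS sample.

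The bank, however, holds the estimate $\widehat\eta$ and not $\eta$. This paper asks whether $P(Y-\mu>\widehat\eta)\le\alpha$, and how many runs are needed to guarantee this without holding unnecessary capital. A small relative error does not settle the matter. In the i.i.d. sum model $\eta$ has order $m$, yet an absolute error of order one changes the failure probability by a constant factor.

Gerrard and Tsanakas (2011), Bignozzi and Tsanakas (2016), and Pitera and Schmidt (2018) judge estimated capital by criteria of this kind, and they obtain corrections in parametric families. Henkes et al. (2026) study data-driven capital buffers in ruin models through large deviations. For a quantile alone, distribution-free guarantees go back to Wilks (1941), and Harrison (2012) and Tibshirani et al. (2019) extend them to weighted samples. Those arguments use ranks, which say nothing about the mean in the EC. The general remedy for an unknown parameter is to substitute a confidence bound and apply a union bound (Berger and Boos 1994). We show that in the i.i.d. sum model a distribution-free confidence bound needs order $m^2$ runs to come within a bounded distance of $\mu$.

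We introduce *guaranteed MSIS* (GMSIS), which needs only order $m$ runs, with the best possible constant. Table 1 summarizes Theorems 4 and 5. There, $n$ is the number of runs, $\rho$ is the failure probability divided by $\alpha$, and $n_\star=\theta_\star\mu$, with $\theta_\star$ the usual twisting parameter.

**Table 1.** Behavior as $m,n\to\infty$ for sums of nonnegative, continuous, light-tailed i.i.d. terms. Here $\epsilon\in(0,1)$ is arbitrary, and "valid" means that $\rho\le1$ for every loss between zero and the sum.

| Method | Behavior |
|---|---|
| SRS, IS, DE (fixed weights) | $\rho$ grows exponentially if $\ln n=o(m)$ |
| ISDM | $\rho\to\infty$ if $n=o(m^2)$ |
| MSIS | $\rho\to1$ if and only if $n/m\to\infty$ |
| GMSIS | always valid; $\rho\to1$ and $\widehat\eta-\eta$ is bounded in probability if $n\ge(1+\epsilon)n_\star$ |
| Every valid algorithm | excess capital of order at least $m$ if $n\le(1-\epsilon)n_\star$ |

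GMSIS combines three known ingredients: Harrison's corrected IS $p$-value, a product statistic used for one-sided inference on means, and the rule that a $p$-value divided by an independent e-value is again a $p$-value. Our contributions are the way they are joined, the proof that the resulting guarantee costs nothing to first order in a fixed smooth model, and the matching upper and lower bounds that locate the threshold $n_\star$. We know of no earlier result of these kinds for EC.

Section 2 fixes notation. Section 3 defines GMSIS and gives its guarantee and central limit theorem (CLT). Section 4 gives a lower bound for all algorithms. Section 5 treats the i.i.d. sum, Section 6 evaluates the limits in an example, and Section 7 concludes. The appendices contain the proofs.

## 2. Mathematical Framework

The loss is $Y=c(\mathbf X)$, where $\mathbf X$ has distribution $G$ on a Borel set $\mathcal X\subseteq\Re^d$. Let $F$ be the distribution function of $Y$, and put $\bar F=1-F$ and $\xi=\inf\{y:F(y)\ge p\}$. We write $I(\cdot)$ for an indicator, $\Rightarrow$ for convergence in distribution, and $O_p$, $o_p$ for orders in probability.

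The future loss $Y$ is independent of the simulation. The *failure ratio* of an estimator $\widehat\eta\in[-\infty,\infty]$ is

$$\rho=\frac{P(Y-\mu>\widehat\eta)}{\alpha}=\frac{E[\bar F(\mu+\widehat\eta)]}{\alpha},\tag{1}$$

and the estimator is *valid* for $c$ if $\rho\le1$.

IS draws from a distribution $\widetilde G$ with respect to which $G$ is absolutely continuous, with likelihood ratio $L=\mathrm dG/\mathrm d\widetilde G$. A tilde on $P$, $E$, or $\mathrm{Var}$ refers to sampling from $\widetilde G$.

**Assumption 1.** *We have $c\ge0$ and $\mu<\infty$, and a nonincreasing function $\ell:\Re\to(0,\infty)$ is known such that $L(\mathbf x)\le\ell(c(\mathbf x))$ for all $\mathbf x\in\mathcal X$.*

SRS has $\ell\equiv1$. A defensive mixture $\widetilde G=\delta G^*+(1-\delta)G$ has $\ell\equiv1/(1-\delta)$ for any $c$ and $G^*$, so it covers credit models with dependent obligors. Exponential twisting gives an exponentially decreasing $\ell$ (Section 5.1).

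For i.i.d. $\mathbf X'_1,\dots,\mathbf X'_k\sim\widetilde G$, put $Y'_i=c(\mathbf X'_i)$, $L_i=L(\mathbf X'_i)$, and

$$\widehat T_k(y)=\frac1k\sum_{i=1}^kL_iI(Y'_i\ge y),\qquad \widehat\xi_k=\inf\{y\ge0:\widehat T_k(y)\le\alpha\},\qquad \widehat\mu_k=\frac1k\sum_{i=1}^kL_iY'_i.\tag{2}$$

Assumption 1 implies $\widehat T_k\le\ell$. For a fixed $\delta\in(0,1)$, the estimators of Li et al. (2024) are as follows.

- SRS, IS, and ISDM return $\widehat\xi_n-\widehat\mu_n$, sampling respectively from $G$, from an IS distribution, and from the mixture giving that distribution weight $\delta$.
- MSIS estimates $\xi$ from $\delta n$ IS runs and $\mu$ from $(1-\delta)n$ independent SRS runs.
- DE uses both of these samples for both quantities. It gives the IS estimates of $\xi$ and $\mu$ fixed weights $\upsilon_1,\upsilon_2\in(0,1)$.

No sample size makes the SRS estimator valid for all nonnegative losses. If $Y$ equals 1 with probability $q<1$ and 0 otherwise, then with probability $q^{n+1}$ all the runs and the future loss equal 1. In that case $\widehat\eta=0<Y-\mu$, and $q^{n+1}$ can be arbitrarily close to 1.

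## 3. Guaranteed Measure-Specific Importance Sampling

### 3.1. The Estimator and Its Validity

Split the budget as $n=n_0+n_1+n_2$. A pilot of $n_0\ge0$ runs may be used to choose parameters

$$\lambda>0,\qquad w\in(0,1],\qquad u\le n_2/\lambda.$$

Put $g(t)=1-w+we^{\lambda t}$. From a fresh IS sample of size $n_1$, compute

$$T^+(y)=\min\Big\{1,\ \frac{\ell(y)+n_1\widehat T_{n_1}(y)}{n_1+1}\Big\},\tag{3}$$

$$\xi^+=\inf\{x\in\Re:\ T^+(y)\le\alpha g(x-y)\text{ for all }y\in\Re\}.\tag{4}$$

From an independent SRS sample $Y_1,\dots,Y_{n_2}$, compute

$$\mu^-=u+\frac1\lambda\sum_{i=1}^{n_2}\ln\Big(1+\frac{\lambda(Y_i-u)}{n_2}\Big).\tag{5}$$

The GMSIS estimator is $\widehat\eta_{\rm G}=\xi^+-\mu^-$, taken to be $\infty$ if $\mu^-=-\infty$.

Geometrically, (4) slides a decreasing curve to the right until it lies above the estimated tail, and then reports where the curve has height $\alpha$. Explicitly,

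$$\xi^+=\sup\Big\{y+\frac1\lambda\ln\frac{T^+(y)/\alpha-1+w}{w}\ :\ T^+(y)>(1-w)\alpha\Big\}.\tag{6}$$

The next result is proven in Appendix A.

**Theorem 1.** *Under Assumption 1, for all $n_1,n_2\ge1$ and $s\ge0$, conditionally on the pilot,*

$$P(Y-\mu>\widehat\eta_{\rm G}+s)\le\alpha\,(1-w+we^{-\lambda s}).\tag{7}$$

*In particular, GMSIS is valid.*

The guarantee needs no smoothness and no finite variance, and poor tuning cannot destroy it. The correction (3) is that of Harrison (2012), with $\ell$ standing in for the weight of the future loss. The product $e^{\lambda\mu^-}$ is of the type used by Honda and Takemura (2010) and Waudby-Smith and Ramdas (2024). For $u=0$, (5) is the logarithmic smoothing of Sakhi et al. (2024), a relative of the estimator of Catoni (2012). The variable $g(\mu^--\mu)$ is an *e-value*: it is nonnegative with mean at most 1. The proof uses it to rescale the level $\alpha$, as in Ignatiadis et al. (2024).

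### 3.2. Large-Sample Behavior

Fix the model and let $n\to\infty$. Let $f$ be the density of $Y$, and let $h=f(\xi)/\alpha$ be the hazard rate at $\xi$. We tune the curve in (4) to be nearly tangent to $\bar F$ at $\xi$ but much more sharply bent. Take $\lambda=n^{1/4}$ and $u=0$. From a pilot of $n_0=\lceil n^{3/4}\rceil$ IS runs, set $w=\min(1,\widehat h/\lambda)$, where

$$\widehat h=\max\Big\{\frac1\lambda,\ \frac{\lambda}{2\alpha}\Big[\widehat T_{n_0}\big(\widehat\xi_{n_0}-1/\lambda\big)-\widehat T_{n_0}\big(\widehat\xi_{n_0}+1/\lambda\big)\Big]\Big\}.\tag{8}$$

Let $\bar Y$ be the mean of the SRS sample. Appendix B proves the following.

**Theorem 2.** *Suppose Assumption 1 holds, $\sigma^2=\mathrm{Var}[Y]<\infty$, and $F$ has a Lipschitz derivative $f$ near $\xi$ with $f(\xi)>0$. Use the tuning above, with $n_1/n\to\delta\in(0,1)$.*

*(i) GMSIS has the Bahadur-type representation*

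$$\widehat\eta_{\rm G}=\eta+\frac{\widehat T_{n_1}(\xi)-\alpha}{f(\xi)}-(\bar Y-\mu)+O_p(n^{-3/4}).\tag{9}$$

*(ii) With $\chi^2=\widetilde{\mathrm{Var}}[L(\mathbf X)I(Y>\xi)]$,*

$$\sqrt n\,(\widehat\eta_{\rm G}-\eta)\Rightarrow N\Big(0,\ \frac{\chi^2}{\delta f^2(\xi)}+\frac{\sigma^2}{1-\delta}\Big).\tag{10}$$

The limit (10) is the one that Li et al. (2024, Theorem 3) obtain for MSIS with the same $\widetilde G$. Thus the guarantee changes neither the center nor the variance of the limit. Its whole cost lies in the $O_p(n^{-3/4})$ remainder.

## 4. A Lower Bound for All Valid Procedures

An *$n$-run procedure* is any measurable randomized algorithm that evaluates the loss function at no more than $n$ points and returns a value in $[-\infty,\infty]$. It may know $G$ and may choose its points adaptively. All the estimators above are examples.

Fix $b\in\Re$. For a Borel set $A$, let $c_A$ equal $c$ on $A$ and $b$ elsewhere. The next result, proven in Appendix C, is a quantitative form of the hidden-mass argument of Bahadur and Savage (1956).

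**Theorem 3.** *Suppose $G$ has no atoms and $E|Y|<\infty$. Let $q\in(0,1)$ and $\mu_q=q\mu+(1-q)b$.*

*(i) If an $n$-run procedure is valid for every $c_A$, then its output $\widehat\eta$ on $c$ satisfies*

$$q^{n+1}E\big[\bar F(\mu_q+\widehat\eta)\big]+q^n(1-q)\,P(b>\mu_q+\widehat\eta)\le\alpha.\tag{11}$$

*(ii) Suppose that, for every $c_A$, the output of an $n$-run procedure exceeds the mean loss with probability at most $\alpha$. Then its output $\widehat\mu$ on $c$ satisfies*

$$q^nP(\widehat\mu>\mu_q)\le\alpha.\tag{12}$$

Part (i) explains the two restrictions in Assumption 1. Letting $b\to-\infty$ and then $q\to1$ gives $P(\widehat\eta<\infty)\le\alpha$, so no useful guarantee covers losses that can be arbitrarily negative. Letting $b\to\infty$ with $q=n/(n+1)$ gives $P(\widehat\eta<\infty)\le e(n+1)\alpha$. So without information such as $\ell$ about where large losses can occur, order $1/\alpha$ runs are necessary.

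## 5. Asymptotic Analysis of i.i.d. Sum

### 5.1. Model and Assumptions

From now on $\mathcal X=[0,\infty)^m$, limits are taken as $m\to\infty$, and

$$Y=c(\mathbf X)=\sum_{j=1}^mX_j,\qquad \alpha=e^{-\beta m}\ \text{ for a fixed }\beta>0.\tag{13}$$

The $X_j$ are i.i.d., with a law not depending on $m$. They have mean $\mu_0$, variance $\sigma_0^2$, and cumulant generating function $Q(\theta)=\ln E[e^{\theta X_1}]$.

**Assumption 2.** *The summands are nonnegative and have a continuous distribution function. There is $\theta_\star>0$ in the interior of $\{Q<\infty\}$ with $\theta_\star Q'(\theta_\star)-Q(\theta_\star)=\beta$.*

Put $a=Q'(\theta_\star)$. Then $\mu=m\mu_0$, and $\eta/m\to a-\mu_0$ by Lemma 1 in Appendix D. *Exponential twisting* with parameter $\theta>0$ multiplies the law of each summand by $e^{\theta x-Q(\theta)}$. It gives

$$L(\mathbf x)=\ell(c(\mathbf x)),\qquad \ell(y)=e^{mQ(\theta)-\theta y}.\tag{14}$$

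The sum stands in for models whose mean cannot be computed. To express that ignorance, let $\mathcal C_m$ be the class of measurable functions $c'$ with $0\le c'\le c$. One may think of $c$ as a gross loss and $c'$ as the loss after recoveries that only the simulation code can evaluate. We require validity throughout $\mathcal C_m$ and measure the capital when the loss is $c$. Since $\ell(c(\mathbf x))\le\ell(c'(\mathbf x))$, Theorem 1 shows that GMSIS with twisting is valid throughout $\mathcal C_m$.

### 5.2. Failure Ratios of Existing Estimators

The existing estimators can miss the target even for the sum itself. Appendix D.2 proves the following.

**Theorem 4.** *Under Assumption 2, let IS use the twist $\theta_\star$, and let $n=n_m\to\infty$.*

*(i) If $\ln n=o(m)$, then SRS, IS, and DE with fixed weights each have $\liminf m^{-1}\ln\rho>0$.*

*(ii) If $n=o(m^2)$, then ISDM has $\rho\to\infty$.*

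*(iii) MSIS has $\rho\to1$ if and only if $n/m\to\infty$. If $n/m\to r\in(0,\infty)$, then*

$$\liminf\rho\ge\exp\Big(\frac{\theta_\star^2\sigma_0^2}{2(1-\delta)r}\Big)\qquad\text{and}\qquad\liminf\frac{\ln\rho}{m}\ge\beta-\delta r\ln2.\tag{15}$$

The first bound in (15) comes from ordinary fluctuations of the sample mean. The second, like the bounds for IS and DE, comes from rare simulations with a grossly wrong output.

Subtracting a lower confidence bound for $\mu$ is a costly repair. Apply (12) with $b=0$ and $q=(2\alpha)^{1/n}$. Any bound with error probability at most $\alpha$ throughout $\mathcal C_m$ then falls short of $\mu$ by at least $\mu[1-(2\alpha)^{1/n}]$, with probability at least $1/2$. This shortfall has order $m$ when $n=O(m)$, and it diverges whenever $n=o(m^2)$.

### 5.3. The Sample-Size Threshold

Define

$$n_\star=\theta_\star\mu=\theta_\star\mu_0m.$$

For $0<r<\theta_\star\mu_0$, let $\theta_r$ be the root in $(r/\mu_0,\theta_\star)$ of

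$$\theta Q'(\theta)-Q(\theta)+r\ln\frac{\theta\mu_0}{r}=\beta.\tag{16}$$

The left side is continuous and strictly increasing. It is below $\beta$ at $r/\mu_0$ and above $\beta$ at $\theta_\star$, so the root exists and is unique. Put

$$\Lambda(r)=Q'(\theta_r)-\frac r{\theta_r}.\tag{17}$$

Our main result is proven in Appendix D.3.

**Theorem 5.** *Suppose Assumption 2 holds and the loss is the sum (13).*

*(i) Suppose $(n-n_\star)/(\sqrt m\ln m)\to\infty$. Run GMSIS with twist $\theta_\star$, $\lambda=\theta_\star$, $w=1$, and $n_0=n_1=\lceil[(n-n_\star)\sqrt m\ln m]^{1/2}\rceil$. Let $u$ be the smaller of $n_2/\lambda$ and the mean of an SRS pilot. Then*

$$\rho\to1\qquad\text{and}\qquad\widehat\eta_{\rm G}-\eta=O_p(1).$$

*If also $n/m\to r\in[\theta_\star\mu_0,\infty]$, then*

$$\widehat\eta_{\rm G}-\eta\Rightarrow N\Big(\frac{\theta_\star\sigma_0^2}{2r},\ \frac{\sigma_0^2}{r}\Big).\tag{18}$$

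*(ii) Suppose $(n_\star-n)/\sqrt m\to\infty$. Then every sequence of $n$-run procedures valid throughout $\mathcal C_m$ has $\widehat\eta-\eta\to\infty$ in probability.*

*(iii) Suppose $n/m\to r\in(0,\theta_\star\mu_0)$. Then $\Lambda(r)>\lim\eta/m$, and every sequence of $n$-run procedures valid throughout $\mathcal C_m$ satisfies*

$$P\big(\widehat\eta/m\le\Lambda(r)-\epsilon\big)\to0\quad\text{for each }\epsilon>0.\tag{19}$$

*GMSIS with twist $\theta_r$, $\lambda=\theta_r$, $w=1$, $n_0=0$, $n_1=1$, and $u=n_2/\lambda$ attains this bound: $\widehat\eta_{\rm G}/m\to\Lambda(r)$ in probability.*

The two halves of the proof reach $n_\star$ in different ways. For the lower bound, set the loss to zero on a hidden set of small probability $\epsilon$. This lowers the mean by $\epsilon\mu$, which multiplies the failure probability at a given capital by about $e^{\theta_\star\mu\epsilon}$. All $n$ runs miss the set with probability about $e^{-n\epsilon}$, so the first effect dominates when $n<\theta_\star\mu$.

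For the upper bound, (5) is most accurate when its center $u$ is near $\mu$. The constraint $u\le n_2/\lambda$, which keeps the arguments of the logarithms nonnegative, permits $u=\mu$ exactly when $n_2\ge\theta_\star\mu$.

## 6. Numerical Illustration

Take exponential summands with mean 1 and $\beta=1.1$, as in Section 7.1 of Li et al. (2024). Then $\theta_\star\doteq0.696$ and $a\doteq3.291$, so $n_\star\doteq0.696m$. Table 2 evaluates (16) and (17); it involves no simulation.

**Table 2.** Least limiting capital per summand among procedures valid throughout $\mathcal C_m$.

| $n/n_\star$ | $\downarrow0$ | 0.1 | 0.5 | $>1$ |
|---|---|---|---|---|
| Capital divided by $m$ | 3.29 | 2.96 | 2.44 | 2.29 |
| Excess over the true EC | 44% | 29% | 6% | 0% |

At $n=m$, the limit (18) is $N(0.35,1)$, against a capital of about $2.29m$. With the same budget and $\delta=1/2$, (15) shows that MSIS has $\rho\ge e^{0.75m}$ for all large $m$.

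## 7. Concluding Remarks

Under Assumption 1, simulated EC can keep its nominal solvency level at every sample size. In a fixed smooth model with finite variance, this costs nothing to first order. For a large i.i.d. sum, the cost changes from order $m$ to order one as the budget passes $\theta_\star\mu$.

The guarantee averages over the simulation and is not conditional on its output. Theorems 1–3 allow dependent obligors, but we have proved the threshold only for i.i.d. sums. We have not determined the behavior inside the window between parts (i) and (ii) of Theorem 5, or whether the remainder in (9) is optimal.

# Appendices

## A: Proof of Theorem 1

Condition on the pilot. We first show that

$$P(T^+(Y)\le t)\le t\quad\text{for all }t\ge0.\tag{20}$$

This follows from Theorem 1 of Harrison (2012), and we include the short argument. Assume $t<1$. Give the future input the index 0, so that $Y'_0=Y$ and $L_0=L(\mathbf X)$. For $0\le k\le n_1$ define

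$$A_k=\Big\{\sum_{i=0}^{n_1}L_iI(Y'_i\ge Y'_k)\le(n_1+1)t\Big\}.$$

Since $L_0\le\ell(Y)$, the event in (20) is contained in $A_0$. Changing the law of input 0 to $\widetilde G$ makes all $n_1+1$ inputs i.i.d., so

$$P(A_0)=\widetilde E[L_0I(A_0)]=\frac1{n_1+1}\widetilde E\Big[\sum_kL_kI(A_k)\Big].$$

If some $A_k$ occurs, let $k^*$ minimize $Y'_k$ among those indices. Then $\sum_kL_kI(A_k)\le\sum_kL_kI(Y'_k\ge Y'_{k^*})\le(n_1+1)t$, which proves (20).

The factors $1+\lambda(Y_i-u)/n_2$ are independent and nonnegative. Therefore

$$E[e^{\lambda\mu^-}]=e^{\lambda u}\Big(1+\frac{\lambda(\mu-u)}{n_2}\Big)^{n_2}\le e^{\lambda\mu}.\tag{21}$$

Suppose $Y-\mu>\widehat\eta_{\rm G}+s$. Then $x=Y-\mu+\mu^--s$ is finite and exceeds $\xi^+$. Because $g$ is increasing, $x$ belongs to the set in (4). Taking $y=Y$ there gives

$$T^+(Y)\le\alpha g(\mu^--\mu-s).$$

The two sides are independent. By (20), this event has probability at most $\alpha E[g(\mu^--\mu-s)]$, and (21) yields (7). ∎

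## B: Proof of Theorem 2

Choose $\epsilon>0$ so that $f$ is Lipschitz on $[\xi-3\epsilon,\xi+3\epsilon]$. Note that $\bar F(\xi)=\alpha$ and that $L\le\ell(\xi-3\epsilon)$ on $\{Y\ge\xi-3\epsilon\}$.

**Step 1: A modulus bound.** Put $Z_k(y)=\widehat T_k(y)-\bar F(y)-\widehat T_k(\xi)+\alpha$. For $y\ge\xi$, $-Z_k(y)$ is the centered average of the terms $L_iI(\xi\le Y'_i<y)$, and similarly for $y\le\xi$. Symmetrize with independent random signs. Given the sample, the symmetrized sums on either side of $\xi$ are partial sums of independent centered terms. Doob's $L^2$ inequality then gives constants $C,C'$ with

$$E\sup_{|y-\xi|\le z}Z_k^2(y)\le\frac{C'}k\widetilde E\big[L^2I(|Y-\xi|\le z)\big]\le\frac{Cz}{k},\qquad0<z\le3\epsilon.\tag{22}$$

**Step 2: The pilot.** Since $n_0/\lambda^2\to\infty$, Chebyshev's inequality at $\xi\pm1/\lambda$ shows that $|\widehat\xi_{n_0}-\xi|\le1/\lambda$ with probability tending to 1. On that event, the difference quotient in (8) differs from $h$ by $O(1/\lambda)$, from the Lipschitz condition, plus $O_p\big(\lambda(\lambda n_0)^{-1/2}\big)$, from (22). As $n_0\ge\lambda^3$, we get $\widehat h-h=O_p(1/\lambda)$.

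**Step 3: Linearizing the tail estimate.** Let

$$D=\sup_{|y-\xi|\le3\epsilon}\frac{|Z_{n_1}(y)|}{\lambda^{-3}+\lambda^{-1}|y-\xi|}.$$

Apply (22) on the shells with outer radii $\min(2^j\lambda^{-2},3\epsilon)$, $j\ge0$. On shell $j$ the denominator is at least $2^{j-1}\lambda^{-3}$, so

$$E[D^2]\le\sum_{j\ge0}\frac{C2^j\lambda^{-2}}{n_14^{j-1}\lambda^{-6}}=O(1).$$

Put $x_n=\xi+(\widehat T_{n_1}(\xi)-\alpha)/f(\xi)$, so that $x_n-\xi=O_p(\lambda^{-2})$. For $|y-\xi|\le3\epsilon$,

$$\widehat T_{n_1}(y)=\alpha+f(\xi)(x_n-y)+O((y-\xi)^2)+Z_{n_1}(y).$$

Fix $\gamma>0$. By the preceding bounds, there is $K$ such that for large $n$ the following holds with probability at least $1-\gamma$: we have $|x_n-\xi|\le\epsilon$, $h/2\le\widehat h\le2h$, and

$$\big|\widehat T_{n_1}(x_n-t)/\alpha-1-\widehat ht\big|\le K(\lambda^{-3}+\lambda^{-1}|t|+t^2)\quad\text{for all }|t|\le2\epsilon.\tag{23}$$

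We work on this event with $n$ large, so that $w=\widehat h/\lambda$.

**Step 4: Locating $\xi^+$.** Set

$$\kappa=\frac h6,\qquad\epsilon'=\min\Big(\epsilon,\frac{\kappa}{4K}\Big),\qquad s=\frac2h\Big(2K+\frac{4K^2}\kappa\Big)\lambda^{-3}.$$

We show that $|\xi^+-x_n|\le s$, using $\min(1,\widehat T_{n_1})\le T^+\le\widehat T_{n_1}+\ell/n_1$.

Taking $t=s$ in (23) gives $T^+(x_n-s)>\alpha=\alpha g(0)$. Thus $x_n-s$ is not in the set in (4), and $\xi^+\ge x_n-s$.

For the upper bound, put $x=x_n+s$. We must check that $T^+(x-\tau)\le\alpha g(\tau)$ for every $\tau$. For $|\tau|\le\epsilon'$, (23) gives

$$T^+(x-\tau)/\alpha\le1+\widehat h\tau-hs/2+2K(\lambda^{-3}+\lambda^{-1}|\tau|+\tau^2).\tag{24}$$

The inequality $e^z-1-z\ge\min(z^2,|z|)/3$ gives

$$g(\tau)\ge1+\widehat h\tau+\kappa\min(\lambda\tau^2,|\tau|).\tag{25}$$

There are four ranges of $\tau$.

- If $|\tau|\le1/\lambda$, then $2K(\lambda^{-1}|\tau|+\tau^2)\le4K|\tau|/\lambda\le\kappa\lambda\tau^2+4K^2/(\kappa\lambda^3)$. The claim follows from (24), (25), and the choice of $s$.
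- If $1/\lambda\le|\tau|\le\epsilon'$, then $2K(\lambda^{-1}|\tau|+\tau^2)\le4K\tau^2\le\kappa|\tau|$, and the claim follows in the same way.
- If $\tau>\epsilon'$, then $\alpha g(\tau)\ge\alpha we^{\lambda\epsilon'}\ge1\ge T^+(x-\tau)$.
- If $\tau<-\epsilon'$, then monotonicity and (24) at $-\epsilon'$ give $T^+(x-\tau)/\alpha\le1-5h\epsilon'/12+o(1)<1-w\le g(\tau)$.

Since $\gamma$ was arbitrary, $\xi^+=x_n+O_p(n^{-3/4})$.

**Step 5: The mean.** For $z\ge0$ we have $0\le z-\ln(1+z)\le z^2/2$. Hence

$$0\le\bar Y-\mu^-\le\frac{\lambda}{2n_2^2}\sum_iY_i^2=O_p(n^{-3/4}),$$

which proves (9). The two averages in (9) are independent and have finite variances, so the ordinary CLT gives (10). ∎

## C: Proof of Theorem 3

Partition $\mathcal X$ into Borel cells $B_1,\dots,B_N$, each of $G$-probability $1/N$. Keep each cell independently with probability $q$, and let $A$ be the union of the kept cells.

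Let $\mu_A$ be the mean of $c_A(\mathbf X)$ given $A$, and put $d_k=\int_{B_k}(c-b)\,\mathrm dG$. Then $E[\mu_A]=\mu_q$. By integrability, $\max_k|d_k|\to0$ as $N\to\infty$, so $\mathrm{Var}[\mu_A]\le\max_k|d_k|\,E|Y-b|\to0$. Thus $P(\mu_A>\mu_q+\epsilon)\to0$ for each $\epsilon>0$.

Run the procedure on $c$ and on $c_A$ with the same random seed. Let $R$ be the event that all points evaluated in the run on $c$ lie in $A$. On $R$ the two runs coincide, and given the seed, $R$ has probability at least $q^n$.

Except with probability at most $n/N$, the future input $\mathbf X$ lies in a cell containing none of those points. Given the seed and such an $\mathbf X$, the event $\{\mathbf X\in A\}$ has probability $q$ and is independent of $R$. Averaging the validity inequality over $A$ therefore gives

$$\alpha\ge q^{n+1}P(Y>\mu_q+\epsilon+\widehat\eta)+q^n(1-q)P(b>\mu_q+\epsilon+\widehat\eta)-\frac nN-P(\mu_A>\mu_q+\epsilon).$$

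Let $N\to\infty$ and then $\epsilon\downarrow0$ to obtain (11).

For part (ii), the same coupling gives $\alpha\ge q^nP(\widehat\mu>\mu_q+\epsilon)-P(\mu_A>\mu_q+\epsilon)$. The same limits give (12). ∎

## D: Proofs for the i.i.d. Sum Model

Write $\theta=\theta_\star$. Unless stated otherwise, IS uses this twist, so that $\ell(y)=\alpha e^{-\theta(y-ma)}$.

### D.1. Preliminaries

Chernoff's bound shows that $P(|Y-\mu|>\epsilon m)$ is exponentially small for each $\epsilon>0$. Cramér's theorem gives

$$\bar F(mx)=e^{-mJ(x)+o(m)},\qquad\mu_0<x\le a,\tag{26}$$

where $J(Q'(\vartheta))=\vartheta Q'(\vartheta)-Q(\vartheta)$. On $[\mu_0,a]$, the function $J$ is continuous and increases strictly from 0 to $\beta$.

Put $\sigma_\star^2=Q''(\theta)$, $s_m=\sigma_\star\sqrt{2\pi m}$, and $\varphi_m(t)=e^{-t^2/(2m\sigma_\star^2)}$. The twisted summands are nonlattice with finite variance. The local limit theorem of Stone (1965) therefore states that, for each fixed $\epsilon>0$,

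$$s_m\widetilde P(y\le Y<y+\epsilon)=\epsilon\,\varphi_m(y-ma)+o(1)\quad\text{uniformly in }y.\tag{27}$$

We need the following uniform version of the estimate of Bahadur and Ranga Rao (1960).

**Lemma 1.** *Let $k_m(y)=\widetilde E[e^{-\theta(Y-y)}I(Y\ge y)]$. Under Assumption 2,*

$$\theta s_mk_m(y)=\varphi_m(y-ma)+o(1)\quad\text{uniformly in }y,\tag{28}$$

$$\xi=ma-\theta^{-1}\ln(\theta s_m)+o(1),\tag{29}$$

$$\bar F(\xi+t)=\alpha e^{-\theta t}\,[\varphi_m(t)+o(1)]\quad\text{uniformly in }t.\tag{30}$$

*Moreover, if an estimator has $\widehat\eta-\eta\Rightarrow Z$ for a real random variable $Z$, then $\liminf\rho\ge E[e^{-\theta Z}]$.*

*Proof.* The number $k_m(y)$ lies between $e^{-\theta\epsilon}U$ and $U$, where

$$U=\sum_{j\ge0}e^{-\theta j\epsilon}\,\widetilde P\big(j\epsilon\le Y-y<(j+1)\epsilon\big).$$

The Lipschitz constant of $\varphi_m$ is $O(m^{-1/2})$. So (27) gives $s_mU=\epsilon(1-e^{-\theta\epsilon})^{-1}\varphi_m(y-ma)+o(1)$ uniformly in $y$. Letting $\epsilon\downarrow0$ proves (28).

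A change of measure gives $\bar F=\ell k_m$. For fixed $t$, (28) then yields

$$\bar F\big(ma-\theta^{-1}\ln(\theta s_m)+t\big)\sim\alpha e^{-\theta t},$$

which proves (29). Hence $\ell(\xi)\sim\alpha\theta s_m$ and $\xi-ma=O(\ln m)$, and (30) follows from (28).

Finally, $\rho=E[\bar F(\xi+\widehat\eta-\eta)]/\alpha$, so (30) and Fatou's lemma give the last claim. ∎

### D.2. Proof of Theorem 4

**Part (i).** Since $\ln n=o(m)$, all SRS losses lie within $\epsilon m$ of $\mu$ with probability tending to 1. The SRS estimator is then at most $2\epsilon m$. For small $\epsilon$, (26) shows that its failure ratio grows exponentially.

For IS and DE, put $x_0=Q(\theta)/\theta$. Strict convexity of $Q$ gives $\mu_0<x_0<a$, so $J(x_0)<\beta$. Choose $\mu_0<x<x'<x_0$ with $J(x)+\theta(x_0-x)<\beta$. Since $\ell(mx)=e^{m\theta(x_0-x)}$, the first IS loss satisfies

$$P(mx<Y'_1\le mx')\ge\frac{\bar F(mx)-\bar F(mx')}{\ell(mx)}=e^{-m[J(x)+\theta(x_0-x)]+o(m)}.$$

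This probability is exponentially larger than $\alpha$.

On this event the IS estimate of $\mu$ is at least $mx\,e^{m\theta(x_0-x')}/n$, which grows exponentially. The IS estimate of $\xi$ never exceeds $ma$, because $\widehat T_k(ma)\le\ell(ma)=\alpha$. The independent SRS estimate of $\xi$ is at most $ma$ with probability tending to 1. Thus $P(\widehat\eta\le0)/\alpha$ grows exponentially for both IS and DE. Since $\bar F(\mu)\to1/2$, so does $\rho$.

**Part (ii).** Under the mixture, $L\le\min\{\ell(Y)/\delta,\,1/(1-\delta)\}$. Hence $V=YL/m$ has mean $\mu_0$ and bounded fourth moments. It tends to 0 in probability under the twisted component, so $\liminf\mathrm{Var}[V]\ge\delta\mu_0^2>0$. Because $\sqrt n/m\to0$, Lyapunov's CLT gives $P(\widehat\mu_n>\mu+K)\to1/2$ for each fixed $K$.

Choose $t$ with $e^{-\theta t}=1/4$. By Markov's inequality and (30),

$$P(\widehat\xi_n>\xi+t)\le P\big(\widehat T_n(\xi+t)>\alpha\big)\le1/4+o(1).$$

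Therefore $\widehat\eta\le\eta+t-K$ with probability at least $1/4-o(1)$. By (30), $\liminf\rho\ge e^{\theta(K-t)}/4$, and $K$ is arbitrary.

**Part (iii).** Put $n_1=\delta n$, $n_2=(1-\delta)n$, and $\widehat\xi=\widehat\xi_{n_1}$. With probability $(1/2+o(1))^{n_1}$, every IS loss exceeds $ma$. Then every $L_i<\alpha$, so $\widehat\xi=0$ and $\widehat\eta\le0$. This proves the second bound in (15), and the argument also covers $r=0$.

Now let $n/m\to r\in(0,\infty]$. For fixed $t$, the variable $\widehat T_{n_1}(\xi+t)$ has mean $\bar F(\xi+t)\sim\alpha e^{-\theta t}$. Its variance is at most

$$\ell(\xi+t)\bar F(\xi+t)/n_1=O(\alpha^2\sqrt m/n_1)=o(\alpha^2).$$

So $\widehat\xi-\xi\to0$ in probability. The CLT for the $mn_2$ summands in the SRS sample gives $\bar Y-\mu\Rightarrow N\big(0,\sigma_0^2/((1-\delta)r)\big)$. Lemma 1 now yields the first bound in (15), and $\liminf\rho\ge1$ if $r=\infty$. Passing to subsequences, we conclude that $\rho\to1$ requires $n/m\to\infty$.

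It remains to show that $\limsup\rho\le1$ when $n/m\to\infty$. By (30) and independence,

$$\rho\le\frac{P(\widehat\xi<\xi-\sqrt m)}\alpha+(1+o(1))\,E\big[e^{\theta(\xi-\widehat\xi)}I(\widehat\xi\ge\xi-\sqrt m)\big]\,E\big[e^{\theta(\bar Y-\mu)}\big].\tag{31}$$

The last factor equals $\exp\{mn_2[Q(\theta/n_2)-\mu_0\theta/n_2]\}$, which tends to 1.

Let $B_t$ count the IS losses in $[\xi-t,\xi)$. If $\widehat\xi<\xi-t$, then $B_t\ell(\xi)\le n_1\alpha$, so $B_t\le C_1n_1/\sqrt m$ for a constant $C_1$. By (27), there is $C_2>0$ with $E[B_t]\ge C_2n_1t/\sqrt m$ for $1\le t\le\sqrt m$ and large $m$. The binomial Chernoff bound gives

$$P(\widehat\xi<\xi-t)\le\exp\Big(-\frac{C_2n_1t}{8\sqrt m}\Big),\qquad\max(1,2C_1/C_2)\le t\le\sqrt m.$$

At $t=\sqrt m$ this is $o(\alpha)$. The bound is also eventually at most $e^{-2\theta t}$ throughout its range. So the variable in the first expectation in (31) is uniformly integrable, and that expectation tends to 1. ∎

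### D.3. Proof of Theorem 5

**Part (i): The quantile.** The sample sizes satisfy $n_1/(\sqrt m\ln m)\to\infty$ and $n_0+n_1=o(n-n_\star)$. Put

$$N(y)=\sum_{i=1}^{n_1}e^{-\theta(Y'_i-y)}I(Y'_i\ge y),\qquad M=\frac{n_1}{\theta s_m}.$$

Then $M/\ln m\to\infty$ and $n_1\widehat T_{n_1}=\ell N$. The truncation at 1 in (3) is inactive at $y=ma$, so (6) gives

$$\frac{1+N(ma)}{n_1+1}\le e^{\theta(\xi^+-ma)}\le\frac{1+\sup_yN(y)}{n_1+1}.\tag{32}$$

Each $N(y)$ is a sum of independent variables in $[0,1]$. By (28), $E[N(y)]\le(1+o(1))M$ uniformly in $y$, and $E[N(ma)]\sim M$. Chebyshev's inequality gives $N(ma)/M\to1$ in probability.

Fix $\epsilon>0$. Chernoff's bound gives a constant $C_\epsilon>0$ such that $P(N(y)>(1+\epsilon)M)\le e^{-C_\epsilon M}$ for all $y$ and large $m$. By Markov's inequality, all $Y'_i$ lie in $[0,m^2n_1]$ with probability tending to 1, and then $N$ vanishes to the right of this interval. Also $N(y)\le N(0)$ for $y<0$, and $N(y)\le e^{\theta\epsilon}N(j\epsilon)$ for $j\epsilon\le y<(j+1)\epsilon$. A union bound over the grid points in the interval gives

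$$P\Big(\sup_yN(y)>e^{\theta\epsilon}(1+\epsilon)M\Big)\le o(1)+O\big(m^{5/2}Me^{-C_\epsilon M}\big)\to0.$$

Both outer terms of (32) are therefore $(1+o_p(1))/(\theta s_m)$. By (29), $\xi^+=\xi+o_p(1)$.

**Part (i): The mean.** By passing to subsequences, it suffices to treat $n/m\to r\in[\theta\mu_0,\infty]$. Put $v=\sigma_0^2/r$. We have $n_2/m\to r$, and $n_2/\theta\ge\mu$ for large $m$. So $u$ is at least as close to $\mu$ as the pilot mean is, and $u-\mu=o_p(\sqrt m)$.

Put $z_i=\theta(Y_i-u)/n_2$. Since $E[(Y-\mu)^4]=O(m^2)$, Chebyshev's and Markov's inequalities give

$$\sum_iz_i^2=\theta^2v+o_p(1),\qquad\sum_iz_i^4=O_p(m^2/n_2^3)=o_p(1).$$

Thus $\max_i|z_i|\to0$ in probability. Expanding the logarithms in (5) gives $\mu^-=\bar Y-\theta v/2+o_p(1)$.

Since $\bar Y-\mu\Rightarrow N(0,v)$, we obtain $\widehat\eta_{\rm G}-\eta\Rightarrow Z\sim N(\theta v/2,v)$, which is (18). As $E[e^{-\theta Z}]=1$, Lemma 1 gives $\liminf\rho\ge1$. Theorem 1 gives $\rho\le1$, so $\rho\to1$.

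**Part (ii).** The distribution $G$ has no atoms, and every $c_A$ with $b=0$ lies in $\mathcal C_m$. So (11) implies, for all $z\in\Re$ and $q\in(0,1)$,

$$P(\widehat\eta\le z)\le\frac{\alpha\,q^{-(n+1)}}{\bar F(q\mu+z)}.\tag{33}$$

Take $z=\eta+K$ and $q=1-1/(\mu_0\sqrt m)$. By (30), the denominator is $\bar F(\xi+K-\sqrt m)=\alpha e^{\theta\sqrt m+O(1)}$. Since $n\le n_\star=O(m)$,

$$-(n+1)\ln q=\frac n{\mu_0\sqrt m}+O(1)=\theta\sqrt m-\frac{n_\star-n}{\mu_0\sqrt m}+O(1).$$

Hence $P(\widehat\eta\le\eta+K)\to0$ for every fixed $K$.

**Part (iii): The lower bound.** Put $q=r/(\theta_r\mu_0)\in(0,1)$. Equation (16) says that $\beta+r\ln q=J(Q'(\theta_r))$. It also gives

$$\Lambda(r)=\frac{Q(\theta_r)+\beta}{\theta_r}-\mu_0\,q(1-\ln q).\tag{34}$$

The first term is at least $a$, because $\beta=\sup_\vartheta[\vartheta a-Q(\vartheta)]$. Also $q(1-\ln q)<1$. So $\Lambda(r)>a-\mu_0$.

Apply (33) with this $q$ and $z=m(\Lambda(r)-\epsilon)$, where we may assume $\epsilon<Q'(\theta_r)-\mu_0$. Then $q\mu+z=m(Q'(\theta_r)-\epsilon)$, and (26) gives

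$$P(\widehat\eta\le z)\le\exp\big\{-m\big[J(Q'(\theta_r))-J(Q'(\theta_r)-\epsilon)\big]+o(m)\big\}\to0.$$

This proves (19).

**Part (iii): Attainment.** Now IS uses the twist $\theta_r$. Since $T^+\le\ell$, (6) and (14) give

$$\xi^+\le\frac{m(Q(\theta_r)+\beta)}{\theta_r}.$$

With $u=n_2/\theta_r$, (5) becomes

$$\mu^-=\frac{n_2}{\theta_r}\Big[1+\frac1{n_2}\sum_{i=1}^{n_2}\ln\frac{\theta_rY_i}{n_2}\Big].$$

Because $n_2=O(m)$, Chernoff's bound and a union bound give $\max_i|Y_i/m-\mu_0|\to0$ in probability. Therefore $\mu^-/m\to\mu_0q(1-\ln q)$ in probability. By (34), $\widehat\eta_{\rm G}/m\le\Lambda(r)+o_p(1)$. GMSIS is valid throughout $\mathcal C_m$, so (19) supplies the reverse inequality. ∎
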